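# A DIRECT PROOF OF A NONSMOOTH MAXIMUM PRINCIPLE WITH STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the maximum principle of Biswas and de Pinho [*ESAIM: COCV* **21** (2015) 939–957] for problems with both pure state and mixed constraints. The setting is theirs: Lipschitz data, a compact control set, a Mangasarian–Fromovitz type condition on the mixed constraints and an integrability condition on the associated moduli. We replace the state inside the dynamics and the mixed constraints by a free measurable function, and apply Ekeland's principle once. One separation argument then gives a pointwise minimum condition, from which the Euler inclusion, the Weierstrass condition and the bounds on the multipliers all follow. No earlier necessary conditions of optimal control and no relaxation theorem are used.

**Mathematics Subject Classification.** 49K15, 49J52.

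*Keywords and phrases.* Optimal control, state and mixed constraints, maximum principle, decoupling.

## 1. INTRODUCTION

The Pontryagin maximum principle was extended to Lipschitz data by Clarke (see [5]), and pure state constraints were treated in that setting by Vinter and Pappas [20]. An adjoint inclusion with subdifferentials taken jointly in the state and the control appeared in [10] and was carried over to nonconvex state constrained problems in [9]. Clarke and de Pinho [8] obtained such an inclusion, together with the Weierstrass condition, for problems with mixed constraints. Their proof rests on the stratified necessary conditions of [7]. See [16] for weaker constraint qualifications.

Biswas and de Pinho [2] allowed both kinds of constraint. They start from Theorem 7.1 of [8] and treat in turn a problem with convex velocity sets, a minimax problem and the general problem. This takes two applications of Ekeland's principle, each followed by a passage to the limit, as well as the theorems on compactness of trajectories and on relaxation. Boccia, de Pinho and Vinter [3] treat a more general formulation by absorbing the mixed constraint into the dynamics and invoking stratified conditions with state constraints (see [1]). Both routes begin with a substantial theorem on necessary conditions. Ioffe [14] treats state constrained differential inclusions, and in [13] he gives a direct proof for control problems without mixed constraints. The latter uses an optimality alternative, relaxation, an error bound for differential equations and subdifferential calculus in function spaces.

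Here we prove the main theorem of [2] directly. Under hypotheses implied by those of [2], and listed in Section 2, we obtain all its conclusions, including the explicit multiplier form and the extension to local $W^{1,1}$-minima. The contribution is the proof; we claim no novelty for the conditions themselves.

The idea is to take as unknown a measurable pair $w=(y,u)$ that satisfies the mixed constraints, and to define $x$ by integrating $f(t,w(t))$. The requirement $x=y$ joins the cost, the state constraint and the endpoint constraint in a single residual. No differential equation has to be solved, linearized or approximated, and convex combinations of perturbations are realized by interlacing them in time. At an approximate minimizer of the residual, $w(t)$ minimizes an explicit function over the mixed constraint set. The Euler inclusion is Fermat's rule for that function, and the Weierstrass condition is its global minimality.

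The ingredients have known sources. Separating the state from its occurrence in the integrand by a quadratic penalty is Clarke's decoupling technique [6]; related arguments appear in [7, 15, 21]. Applying Ekeland's principle [11] to the square root of a sum of squared residuals, and then using diffuse perturbations, is familiar for smooth state constrained problems [4, 17]. Interlacing is the classical chattering construction, used also in [13]. Error bounds as in Lemma 3.2, and their use for exact penalization, go back to [12] and [5]. The saving comes from decoupling *before* Ekeland's principle is applied, so that one sequence of approximations serves for all the constraints.

Section 2 describes the problem and the assumptions. Section 3 lists the textbook facts we use and proves one finite dimensional lemma. The theorem is stated in Section 4 and proved in Section 5.

**Notation:** $B$ is the closed Euclidean unit ball, $s^+=\max\{s,0\}$, and $d_A$ is the distance to a set $A$. Limiting subdifferentials and normal cones are written $\partial^L$ and $N^L$, and those of Clarke $\partial^C$ and $N^C$. We put $I=[t_0,t_1]$ and $\operatorname{end}(x)=(x(t_0),x(t_1))$. Integrals in $dt$ without limits are over $I$. The set of finite nonnegative Borel measures on $I$ is $C^\oplus(I)$. Product measurability refers to the Lebesgue and Borel $\sigma$-fields and is denoted by $\mathcal L\times\mathcal B$.

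## 2. PROBLEM AND ASSUMPTIONS

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(t_0),x(t_1))+\int L(t,x(t),u(t))\,dt\quad\text{subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\
b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le 0\quad\text{a.e.},\\
h(t,x(t))\le 0\quad\text{for all }t\in I,\\
(x(t_0),x(t_1))\in E.
\end{cases}
$$

Here $x\in W^{1,1}(I;\mathbb R^n)$, the control $u:I\to\mathbb R^k$ is measurable, $h$ is scalar, and $b,g$ take values in $\mathbb R^{m_b},\mathbb R^{m_g}$. A pair $(x,u)$ satisfying the constraints is *admissible*.

**Definition 2.1.** An admissible pair $(x^*,u^*)$ of finite cost is a *local $W^{1,1}$-minimum* if, for some $\varepsilon>0$, no admissible pair with $\|x-x^*\|_\infty\le\varepsilon$ and $\|\dot x-\dot x^*\|_1\le\varepsilon$ has smaller cost. It is a *strong local minimum* if this holds without the second restriction.

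Every strong local minimum is thus a local $W^{1,1}$-minimum. Write

$$w^*=(x^*,u^*),\qquad G=(b,g),\qquad D=\{0\}\times\mathbb R^{m_g}_-,\qquad X_\varepsilon(t)=x^*(t)+\varepsilon B,$$

and

$$
\begin{aligned}
S(t)&=\{(y,u)\in\mathbb R^n\times U: G(t,y,u)\in D\},\\
S(t,y)&=\{u:(y,u)\in S(t)\},\\
S^*_\varepsilon(t)&=\{(y,u)\in S(t): y\in X_\varepsilon(t)\}.
\end{aligned}
$$

For $w\in S(t)$, the normal cone to $D$ at $G(t,w)$ is

$$\Lambda(t,w)=\{\chi=(\gamma^b,\gamma^g):\ \gamma^g\ge0,\ \langle\gamma^g,g(t,w)\rangle=0\}.$$

The *basic assumptions* are these:

- $f,L,b,g$ are $\mathcal L\times\mathcal B$-measurable and, for a.e. $t$, Lipschitz near each point of $S^*_\varepsilon(t)$;
- $E$ is closed and $l$ is locally Lipschitz.

The main assumptions are the following.

**[H1]** For each $\phi\in\{f,L,b,g\}$ there are integrable $k^\phi_x,k^\phi_u\ge 0$ such that, for a.e. $t$,
$$|\phi(t,y,u)-\phi(t,y',u')|\le k_x^\phi(t)|y-y'|+k_u^\phi(t)|u-u'|\qquad(y,y'\in X_\varepsilon(t),\ u,u'\in U).$$

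**[H2]** $U$ is compact.

**[H3]** There is a measurable $M:I\to[0,\infty)$ such that, for a.e. $t$ and all $w=(y,u)\in S^*_\varepsilon(t)$, $\chi\in\Lambda(t,w)$ and $\eta\in N_U^L(u)$,
$$(\alpha,\beta-\eta)\in\partial^L_w\langle\chi,G(t,w)\rangle\ \Longrightarrow\ |\chi|\le M(t)|\beta|.$$

**[H4]** There is a constant $k_h$ such that, for every $t$, the function $h(t,\cdot)$ is Lipschitz of rank $k_h$ on $X_\varepsilon(t)$. For $x\in X_\varepsilon(t)$, the function $h(\cdot,x)$ is upper semicontinuous at $t$.

We set
$$\kappa=M(k^b_x+k^g_x).$$

All these assumptions survive a decrease of $\varepsilon$. Halving it, we may and do suppose that they hold with $2\varepsilon$ in place of $\varepsilon$.

**Remark 2.2.** The local Lipschitz property in the basic assumptions carries no bound on the constants. It is used tacitly in [2], where Clarke subdifferentials and the Lipschitz sum rule are applied to these functions at points that may lie on the boundary of $\mathbb R^n\times U$.

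It cannot be omitted. Minimize $-x(1)+\int_0^1u_1\,dt$ subject to $\dot x=u_2$, $x(0)=0$ and $U=\{0,1\}\times[-1,1]$, with $h\equiv-1$ and $g=(1-u_1)x+u_1^{1/3}-2u_1$. Then [H1] holds, and so does [H3], because $\partial^Lg$ is empty at active points. Since $x>0$ forces $u_1=1$, the zero process is optimal. Yet conditions (iii), (iv) and (vi) below force all multipliers to vanish.

## 3. AUXILIARY RESULTS

Besides basic measure theory and functional analysis, we use only the following facts (see [5, 11, 18, 19]).

**Proposition 3.1.**

(a) *(Ekeland.) Let $J\ge0$ be continuous on a complete metric space, with $J(z^*)\le\delta^2$ and $\delta>0$. Then some $\bar z$ with $d(\bar z,z^*)\le\delta$ and $J(\bar z)\le J(z^*)$ minimizes $J+\delta d(\cdot,\bar z)$.*

(b) *(Measurable selection.) The projection on $I$ of an $\mathcal L\times\mathcal B$-measurable set $A\subset I\times\mathbb R^N$ is Lebesgue measurable. On it there is a measurable function $v$ with $(t,v(t))\in A$ a.e.*

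*In (c)–(f) the spaces are Euclidean and the functions are Lipschitz near the points concerned.*

(c) *(Fermat and sum rules.) If $w$ is a local minimizer of $\sum_j\phi_j$ over a locally closed set $A$, then $0\in\sum_j\partial^L\phi_j(w)+N^L_A(w)$.*

(d) *(Chain rule.) $\partial^L(\phi\circ F)(w)\subset\bigcup\{\partial^L\langle\chi,F\rangle(w):\chi\in\partial^L\phi(F(w))\}$. In particular, each partial limiting subgradient is a component of a joint one.*

(e) *(Closedness.) Limiting subdifferentials are nonempty and bounded by the Lipschitz constant. They, and limiting normal cones, have closed graphs. If $(\chi_j,w_j)\to(\chi,w)$, any sequence $\xi_j\in\partial^L\langle\chi_j,F\rangle(w_j)$ is bounded and has its cluster points in $\partial^L\langle\chi,F\rangle(w)$.*

(f) *(Mean value inequality.) $\phi(x')-\phi(x)\le\langle v,x'-x\rangle$ for some limiting subgradient $v$ of $\phi$ at a point of the segment $[x,x']$.*

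Put $\rho(t,w)=d_D(G(t,w))$. Since $D$ is closed and convex, $\partial^Ld_D$ consists of a unit vector at points outside $D$. At points of $D$ it is the normal cone intersected with $B$.

The next lemma is the only place where [H3] is used.

**Lemma 3.2.** *Under the basic assumptions and* [H1]–[H3], *the following hold for a.e. $t$.*

(a) *Let $\bar w\in S_\varepsilon^*(t)$ and $M'>M(t)$. For every $(y,u)\in\mathbb R^n\times U$ close enough to $\bar w$, there is $u'\in S(t,y)$ with $|u'-u|\le M'\rho(t,y,u)$.*

(b) *If $y,y'\in X_\varepsilon(t)$ and $u\in S(t,y)$, there is $u'\in S(t,y')$ with $|u'-u|\le\kappa(t)|y'-y|$.*

*Proof.* We suppress $t$.

(a) Suppose the assertion fails along $(y_j,u_j)\to\bar w$. Let $v_j$ minimize $\rho(y_j,\cdot)+|\cdot-u_j|/M'$ over $U$. Then $|v_j-u_j|\le M'\rho(y_j,u_j)\to0$. By the choice of $(y_j,u_j)$, it follows that $G(y_j,v_j)\notin D$.

Proposition 3.1(c),(d) give a unit vector $\chi_j\in\partial^Ld_D(G(y_j,v_j))$, a normal $\eta_j\in N^L_U(v_j)$, and vectors $\alpha_j,\beta_j$ such that
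$$(\alpha_j,\beta_j-\eta_j)\in\partial^L\langle\chi_j,G\rangle(y_j,v_j),\qquad|\beta_j|\le1/M'.$$
All these sequences are bounded. By Proposition 3.1(e), a subsequence converges to vectors satisfying the premise of [H3] at $\bar w$, with $|\chi|=1$ and $|\beta|\le1/M'$. Hence $1\le M/M'$, a contradiction.

(b) Fix $M'>M$, and put $\kappa'=M'(k^b_x+k^g_x)$ and $y_s=y+s(y'-y)$. The set
$$\{(s,v)\in[0,1]\times U:\ v\in S(t,y_s),\ |v-u|\le\kappa's|y'-y|\}$$
is compact and contains $(0,u)$. Take an element $(s,v)$ with $s$ maximal.

If $s<1$, then for $s'$ slightly larger than $s$ we have $\rho(y_{s'},v)\le(k^b_x+k^g_x)(s'-s)|y'-y|$. Part (a), applied at $(y_s,v)$, then gives an element $(s',v')$ of the set, contrary to maximality. So $s=1$. Now let $M'\downarrow M$ and use the compactness of $S(t,y')$. $\square$

## 4. THE NONSMOOTH MAXIMUM PRINCIPLE FOR (P)

Define
$$H(t,w,q,\lambda)=\langle q,f(t,w)\rangle-\lambda L(t,w).$$
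Let $\partial^>_xh(t,x)$ be the convex hull of all limits of sequences $v_j\in\partial_x^Lh(t_j,x_j)$ such that
$$(t_j,x_j)\to(t,x),\qquad h(t_j,x_j)>0,\qquad h(t_j,x_j)\to h(t,x).$$

**Theorem 4.1.** *Let $(x^*,u^*)$ be a strong local minimum, or merely a local $W^{1,1}$-minimum, for $(P)$. Suppose that the basic assumptions and* [H1]–[H4] *hold and that $\kappa(k_u^f+k_u^L)$ is integrable.*

*Then there exist $p\in W^{1,1}(I;\mathbb R^n)$, $\lambda_0\ge0$, $\mu\in C^\oplus(I)$ and a bounded Borel function $\gamma:I\to\mathbb R^n$ such that, with*
$$q(t)=p(t)+\int_{[t_0,t]}\gamma(s)\,\mu(ds),$$
*the following hold:*

(i) $\mu(I)+\|p\|_\infty+\lambda_0>0$;

(ii) $(-\dot p(t),0)\in\partial^C_wH(t,w^*(t),q(t),\lambda_0)-N^C_{S(t)}(w^*(t))$ *a.e.;*

(iii) *for a.e. $t$ and all $u\in S(t,x^*(t))$,*
$$H(t,(x^*(t),u),q(t),\lambda_0)\le H(t,w^*(t),q(t),\lambda_0);$$

(iv) $(p(t_0),-q(t_1))\in N^L_E(\operatorname{end}(x^*))+\lambda_0\partial^Ll(\operatorname{end}(x^*))$;

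(v) $\gamma(t)\in\partial^>_xh(t,x^*(t))$ *$\mu$-a.e.;*

(vi) $\operatorname{supp}\mu\subset\{t:h(t,x^*(t))=0\}$.

*If, in addition, $b(t,\cdot)$ and $g(t,\cdot)$ are strictly differentiable at $w^*(t)$ for a.e. $t$, there are measurable functions $\chi=(\gamma^b,\gamma^g)$ and $\nu$ such that, a.e.,*
$$\chi(t)\in\Lambda(t,w^*(t)),\quad|\chi(t)|\le M(t)\big(|q(t)|k_u^f(t)+\lambda_0k_u^L(t)\big),\quad\nu(t)\in N^C_U(u^*(t)),\tag{4.1}$$
$$(-\dot p(t),\nu(t))\in\partial_w^CH(t,w^*(t),q(t),\lambda_0)-\nabla_w\langle\chi(t),G(t,w^*(t))\rangle.\tag{4.2}$$

**Remark 4.2.** This contains Theorems 4.1 and 4.2 of [2]. Those results also assume the following, none of which is needed here:

- $S(t,x)\neq\emptyset$ for all $(t,x)$;
- $h$ is continuous in $t$;
- $M$ and $\kappa$ are integrable;
- the product of $\kappa$ with integrable bounds for $|f|$ and $|L|$ is integrable.

Using $[t_0,t)$ in the definition of $q(t)$ for $t<t_1$ changes $q$ at countably many points and does not affect the statement.

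**Remark 4.3.** In (4.1) and (4.2) we have corrected evident misprints in the last assertion of [2, Thm. 4.1]. The signs of the adjoint term and of $\gamma^g$ must agree with (ii), and $q$ must stand in place of $p$ on the right-hand sides.

To see that $p$ cannot be kept, minimize $\int_0^1x\,dt$ subject to $\dot x=u\in[-1,1]$ and $-x\le0$, with $g\equiv-1$ and free endpoints. At the zero process, (i)–(v) force $q=0$ a.e. and $p(t)=\lambda_0t$ with $\lambda_0>0$. But (4.2) with $p$ in place of $q$ would give $p=\nu=0$.

## 5. PROOF OF THEOREM 4.1

We use the integrable weight
$$K=1+k_x^f+k_x^L+\kappa(k_u^f+k_u^L).$$
Steps 1–3 produce approximate multipliers, and Steps 4–6 pass to the limit.

### Step 1. The decoupled residual

Let $\mathcal W$ be the set of measurable functions $w=(y,u)$ with $w(t)\in S_\varepsilon^*(t)$ a.e., identified when equal a.e. Give $Z=\mathbb R^n\times E\times\mathcal W$ the metric
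$$d\big((a,e,w),(a',e',w')\big)=|a-a'|+|e-e'|+\int\frac{|w-w'|}{1+\kappa}\,dt.$$
The sets $S^*_\varepsilon(t)$ are compact and uniformly bounded, so $Z$ is complete. For $z=(a,e,w)\in Z$ put
$$x_z(t)=a+\int_{t_0}^tf(s,w(s))\,ds,\qquad c(z)=l(e)+\int L(t,w(t))\,dt.$$

By [H1], [H2] and integrability along $w^*$, the functions $|f|$ and $|L|$ have an integrable bound on $S_\varepsilon^*(t)$. Dominated convergence shows that $z\mapsto x_z\in W^{1,1}$ and $c$ are continuous.

The point $z^*=(x^*(t_0),\operatorname{end}(x^*),w^*)$ has $x_{z^*}=x^*$. Choose a closed ball $Z_0$ of positive radius about $z^*$ on which $\|x_z-x^*\|_\infty\le\varepsilon$ and $\|\dot x_z-\dot x^*\|_1\le\varepsilon$. For arcs in this $\varepsilon$-tube, [H4] shows that
$$\varphi(x)=\max_{t\in I}h(t,x(t))$$
is attained and is Lipschitz of rank $k_h$ in the supremum norm.

Let $\delta_i=1/i$, and define a continuous function $J_i\ge0$ on $Z_0$ by
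$$J_i(z)^2=\big[(c(z)-c(z^*)+\delta_i^2)^+\big]^2+\big[\varphi(x_z)^+\big]^2+|\operatorname{end}(x_z)-e|^2+\int K|x_z-y|^2dt.$$

If $J_i(z)=0$, then $y=x_z$ a.e., and $(x_z,u)$ is admissible with cost less than $c(z^*)$. This contradicts optimality, so $J_i>0$ on $Z_0$.

Since $J_i(z^*)=\delta_i^2$, Ekeland's principle gives a minimizer $z_i=(a_i,e_i,w_i)$ of $J_i+\delta_id(\cdot,z_i)$ on $Z_0$ with
$$d(z_i,z^*)\le\delta_i,\qquad\sigma_i:=J_i(z_i)>0.$$
Write $w_i=(y_i,u_i)$ and $x_i=x_{z_i}$. Then $x_i\to x^*$ uniformly. We consider only $i$ so large that $z_i$ is interior to $Z_0$ and
$$\tau_i:=\|x_i-x^*\|_\infty+\delta_i<\varepsilon.$$

We have $J_i^2/(2\sigma_i)\ge J_i-\sigma_i/2$, with equality at $z_i$. Hence
$$z_i\ \text{ minimizes }\ F_i:=\frac{J_i^2}{2\sigma_i}+\delta_id(\cdot,z_i)\ \text{ on }Z_0.\tag{5.1}$$

The approximate multipliers are the normalized residuals
$$\lambda_i=\frac{(c(z_i)-c(z^*)+\delta_i^2)^+}{\sigma_i},\qquad m_i=\frac{\varphi(x_i)^+}{\sigma_i},$$
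$$\zeta_i=(\zeta_i^0,\zeta_i^1)=\frac{\operatorname{end}(x_i)-e_i}{\sigma_i},\qquad r_i=\frac{x_i-y_i}{\sigma_i}.$$
They satisfy
$$\lambda_i^2+m_i^2+|\zeta_i|^2+\int K|r_i|^2dt=1.\tag{5.2}$$

To expand $F_i$ we use the elementary inequality
$$[(s+\Delta)^+]^2\le(s^+)^2+2s^+\Delta+\Delta^2.\tag{5.3}$$
Varying only $e$ in (5.1), we find that $e_i$ locally minimizes
$$\lambda_il(e)-\langle\zeta_i,e\rangle+\delta_i|e-e_i|+C|e-e_i|^2$$
over $E$, for some constant $C$. Therefore
$$\zeta_i\in\lambda_i\partial^Ll(e_i)+N^L_E(e_i)+\delta_iB.\tag{5.4}$$

### Step 2. Separation

For $0<\tau<\varepsilon$, let $\Gamma_\tau$ be the closure of
$$\{(t,v):\ v\in\partial_x^Lh(t,x)\text{ for some }x\text{ with }|x-x^*(t)|<\tau,\ h(t,x)>0\}.$$
These are compact subsets of $I\times k_hB$ that decrease as $\tau\downarrow0$.

Fix $i$; constants in this step may depend on $i$. If $m_i>0$, let $\Gamma=\Gamma_{\tau_i}$, which is then nonempty. If $m_i=0$, let $\Gamma=I\times k_hB$. Put
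$$\ell_i(t,w)=\lambda_iL(t,w)+\frac{K(t)}{2\sigma_i}|x_i(t)-y|^2+\frac{\delta_i}{1+\kappa(t)}|w-w_i(t)|.$$
For every $z=(a,e_i,w)\in Z$, not necessarily in $Z_0$, set $\xi_z=x_z-x_i$ and
$$
\begin{aligned}
A(z)&=\delta_i|a-a_i|+\langle\zeta_i,\operatorname{end}(\xi_z)\rangle+\int\big[K\langle r_i,\xi_z\rangle+\ell_i(t,w)-\ell_i(t,w_i)\big]dt,\\
R(z)&=\|\xi_z\|_\infty+\int\big[|L(t,w)-L(t,w_i)|+K|y-y_i|\big]dt,\\
\psi_z(t,v)&=A(z)+m_i\langle v,\xi_z(t)\rangle\qquad\text{for }(t,v)\in\Gamma.
\end{aligned}
$$

*A first order estimate.* We claim that, for such $z$ near $z_i$,
$$0\le F_i(z)-F_i(z_i)\le\max_\Gamma\psi_z+CR(z)^2.\tag{5.5}$$
Apply (5.3) to the first two terms of $J_i^2$ and expand the third. In the fourth, use
$$|x_z-y|^2=|x_i-y|^2+2\langle x_i-y_i,\xi_z\rangle+2\langle y_i-y,\xi_z\rangle+|\xi_z|^2.$$
Together with the Lipschitz property of $\varphi$, this gives
$$F_i(z)-F_i(z_i)\le A(z)+m_i\big(\varphi(x_z)-\varphi(x_i)\big)+CR(z)^2.$$
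If $m_i=0$, this is (5.5).

If $m_i>0$, take $z$ so close to $z_i$ that $\|\xi_z\|_\infty<\delta_i$ and $2k_h\|\xi_z\|_\infty<\varphi(x_i)$. Let $t$ attain the maximum in $\varphi(x_z)$. The segment $[x_i(t),x_z(t)]$ lies at distance less than $\tau_i$ from $x^*(t)$. On this segment,
$$h(t,\cdot)\ge\varphi(x_i)-2k_h\|\xi_z\|_\infty>0.$$
The mean value inequality therefore gives $v$ with $(t,v)\in\Gamma$ and
$$\varphi(x_z)-\varphi(x_i)\le h(t,x_z(t))-h(t,x_i(t))\le\langle v,\xi_z(t)\rangle.$$
This proves (5.5).

*Interlacing.* Take finitely many points $z^j=(a^j,e_i,w^j)\in Z$, weights $\alpha_j\ge0$ with sum $1$, and $\theta\in(0,1)$. Divide $I$ into $N$ equal intervals. In each of them choose disjoint subintervals of relative lengths $\theta\alpha_j$, and let $I_j^N$ be the union of the $j$-th ones. For every integrable $\phi$,
$$\int_{I_j^N\cap[t_0,t]}\phi\,ds\ \longrightarrow\ \theta\alpha_j\int_{t_0}^t\phi\,ds\quad\text{uniformly in }t\text{, as }N\to\infty.$$
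This is clear for continuous $\phi$ and follows in general by density in $L^1$.

Let $\hat w^N$ equal $w^j$ on $I_j^N$ and $w_i$ elsewhere, and put
$$\hat z^N=\Big(a_i+\theta\sum_j\alpha_j(a^j-a_i),\ e_i,\ \hat w^N\Big)\in Z.$$
Then $\xi_{\hat z^N}\to\theta\sum_j\alpha_j\xi_{z^j}$ uniformly, and
$$\limsup_{N\to\infty}Q(\hat z^N)\le\theta\sum_j\alpha_jQ(z^j)\qquad\text{for each of }Q=A,\ R,\ d(\cdot,z_i).$$
So (5.5) applies to $\hat z^N$ when $\theta$ is small and $N$ is large. Letting $N\to\infty$ gives
$$0\le\theta\max_\Gamma\sum_j\alpha_j\psi_{z^j}+C'\theta^2,$$
with $C'$ independent of $\theta$. Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain $\max_\Gamma\sum_j\alpha_j\psi_{z^j}\ge0$.

Thus, in $C(\Gamma)$, the convex hull of the functions $\psi_z$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, some probability measure on $\Gamma$ gives every $\psi_z$ a nonnegative integral. Multiply this measure by $m_i$. We obtain a nonnegative measure $\pi_i$ of mass $m_i$, carried by $\Gamma_{\tau_i}$, such that
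$$A(z)+\int\langle v,\xi_z(s)\rangle\,d\pi_i(s,v)\ge0\qquad\text{for all }z=(a,e_i,w)\in Z.\tag{5.6}$$

### Step 3. The pointwise minimum condition

Define
$$q_i(t)=-\zeta_i^1-\int_t^{t_1}Kr_i\,ds-\int_{\{s\ge t\}}v\,d\pi_i(s,v),\tag{5.7}$$
$$\Phi_i(t,w)=-H(t,w,q_i(t),\lambda_i)+\frac{K(t)}{2\sigma_i}|x_i(t)-y|^2+\frac{\delta_i}{1+\kappa(t)}|w-w_i(t)|.$$
By (5.2), $|q_i|\le1+\|K\|_1^{1/2}+k_h$.

Substitute $\xi_z(t)=a-a_i+\int_{t_0}^t[f(s,w)-f(s,w_i)]\,ds$ in (5.6) and apply Fubini's theorem. The result is
$$\delta_i|a-a_i|+\langle\zeta_i^0-q_i(t_0),a-a_i\rangle+\int\big[\Phi_i(t,w)-\Phi_i(t,w_i)\big]dt\ge0$$
for all $a\in\mathbb R^n$ and $w\in\mathcal W$. Taking $w=w_i$ gives
$$|q_i(t_0)-\zeta^0_i|\le\delta_i.\tag{5.8}$$
Taking $a=a_i$ gives the central fact:
$$w_i(t)\ \text{ minimizes }\ \Phi_i(t,\cdot)\ \text{ over }S^*_\varepsilon(t)\ \text{ for a.e. }t.\tag{5.9}$$
Indeed, if better points existed for a set of $t$ of positive measure, Proposition 3.1(b) would select them measurably. Extending the selection by $w_i$ would make the integral negative.

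We draw one consequence at once. By Lemma 3.2(b), there is $u'\in S(t,x_i(t))$ with $|u'-u_i(t)|\le\kappa(t)|x_i(t)-y_i(t)|$. Compare $w_i(t)$ with $(x_i(t),u')$ in (5.9). By [H1],
$$\frac{K}{2\sigma_i}|x_i-y_i|^2\le\Big[|q_i|(k_x^f+\kappa k_u^f)+\lambda_i(k_x^L+\kappa k_u^L)+\delta_i\Big]|x_i-y_i|.$$
By the definition of $K$, it follows that
$$|r_i(t)|\le2\big(|q_i(t)|+\lambda_i+\delta_i\big)\quad\text{a.e.}\tag{5.10}$$
In particular, the $r_i$ are uniformly essentially bounded.

### Step 4. The multipliers and conditions (i), (iv), (v), (vi)

By (5.2) and $d(z_i,z^*)\to0$, along a subsequence we have:

- $\lambda_i\to\lambda_0$ and $\zeta_i\to\zeta=(\zeta^0,\zeta^1)$;
- $w_i\to w^*$ a.e.;
- $r_i\to r$ weakly in $L^2(K\,dt)$;
- $\pi_i\to\pi$ weakly$^*$ as measures on $I\times k_hB$.

Each $\Gamma_\tau$ is closed and carries $\pi_i$ for large $i$. Hence $\pi$ is carried by the compact set $\Gamma_0=\bigcap_{\tau>0}\Gamma_\tau$.

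Let $(t,v)\in\Gamma_0$. There are $(t_j,\tilde x_j)\to(t,x^*(t))$ and $v_j\in\partial^L_xh(t_j,\tilde x_j)$ with $v_j\to v$ and $h(t_j,\tilde x_j)>0$. By [H4] and admissibility,
$$0\le\limsup_j h(t_j,\tilde x_j)\le h(t,x^*(t))\le0.$$
Thus $h(t,x^*(t))=0$ and $v\in\partial_x^>h(t,x^*(t))$.

Let $\mu$ be the marginal of $\pi$ on $I$, and disintegrate $\pi(dt,dv)=\pi_t(dv)\,\mu(dt)$. Put $\gamma(t)=\int v\,\pi_t(dv)$. For $\mu$-a.e. $t$, this vector lies in the convex hull of the compact section of $\Gamma_0$ at $t$. The support of $\mu$ lies in the projection of $\Gamma_0$ on $I$. This proves (v) and (vi).

Set
$$p(t)=\zeta^0+\int_{t_0}^tKr\,ds,$$
and define $q$ as in the theorem. By (5.7),
$$q_i(t)=q_i(t_0)+\int_{t_0}^tKr_i\,ds+\int_{\{s<t\}}v\,d\pi_i,$$
$$-\zeta_i^1=q_i(t_0)+\int Kr_i\,dt+\int v\,d\pi_i.$$
Using (5.8), we get $q_i(t)\to q(t)$ whenever $\mu\{t\}=0$, hence a.e. We also get $\zeta=(p(t_0),-q(t_1))$. The limit of (5.4) is therefore (iv).

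Suppose (i) fails. Then $\lambda_i$, $m_i$ and $\zeta_i$ tend to $0$, and $q_i\to0$ a.e. By (5.10) and dominated convergence, $\int K|r_i|^2dt\to0$. This contradicts (5.2).

### Step 5. The Weierstrass condition and the Euler inclusion

By Mazur's lemma, a sequence of convex combinations of tails of $(r_i)$ converges to $r$ a.e. Since $(r_i(t))$ is bounded for a.e. $t$, it follows that
$$\dot p(t)\in\operatorname{co}\Omega(t)\quad\text{a.e.},\tag{5.11}$$
where $\Omega(t)$ is the compact set of cluster points of $(K(t)r_i(t))$.

Fix $t$ outside the countably many null sets met so far, and suppress it where convenient. Write
$$H_i=H(t,\cdot,q_i(t),\lambda_i),\qquad H_*=H(t,\cdot,q(t),\lambda_0).$$

Let $u\in S(t,x^*(t))$. Lemma 3.2(b) gives $u_i'\in S(t,x_i(t))$ with $u_i'\to u$. By (5.9),
$$H_i(x_i,u_i')-\delta_i|(x_i,u_i')-w_i|\le H_i(w_i).$$
In the limit this is (iii).

For large $i$, the point $y_i(t)$ is interior to $X_\varepsilon(t)$. So $w_i(t)$ is a local minimizer of $\Phi_i(t,\cdot)$ over $S(t)$. The quadratic term of $\Phi_i$ has gradient $(-Kr_i,0)$ at that point, and Fermat's rule gives
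$$(Kr_i,0)\in\partial^L(-H_i)(w_i)+N^L_{S(t)}(w_i)+\delta_iB.$$
By Proposition 3.1(e), every $\omega\in\Omega(t)$ satisfies
$$(\omega,0)\in\partial^L(-H_*)(w^*)+N^L_{S(t)}(w^*)\subset-\partial^CH_*(w^*)+N^C_{S(t)}(w^*).$$
The last set is convex, so (5.11) yields (ii).

### Step 6. The explicit multiplier form

Keep $t$ fixed and $i$ large. For $y\in X_\varepsilon(t)$, the function $\Phi_i(t,y,\cdot)$ is Lipschitz on $U$ of rank
$$C_i=|q_i|k_u^f+\lambda_ik_u^L+\delta_i.$$
For $(y,u)\in\mathbb R^n\times U$ near $w_i$, Lemma 3.2(a) gives $u'\in S(t,y)$ with $|u'-u|\le(M+\delta_i)\rho(y,u)$. By (5.9),
$$\Phi_i(w_i)\le\Phi_i(y,u')\le\Phi_i(y,u)+C_i(M+\delta_i)\rho(y,u).$$
Thus $w_i$ is a local minimizer of $\Phi_i+C_i(M+\delta_i)\rho$ over $\mathbb R^n\times U$.

Proposition 3.1(c),(d) give $\chi_i\in\Lambda(t,w_i)$ with $|\chi_i|\le C_i(M+\delta_i)$ and
$$(Kr_i,0)\in\partial^L(-H_i)(w_i)+\partial^L\langle\chi_i,G\rangle(w_i)+\{0\}\times N_U^L(u_i)+\delta_iB.$$

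Now assume that $G(t,\cdot)$ is strictly differentiable at $w^*(t)$. Pass to the limit as in Step 5. For every $\omega\in\Omega(t)$ we find a pair $(\chi,\nu)$ satisfying (4.1) at $t$ and
$$(-\omega,\nu)\in\partial^CH_*(w^*)-\nabla\langle\chi,G\rangle(w^*).$$
These conditions are jointly convex in $(\omega,\chi,\nu)$. By (5.11), some pair $(\chi,\nu)$ therefore satisfies (4.1) and (4.2) at $t$.

It remains to choose this pair measurably. The derivative $\nabla_wG(t,w^*(t))$ and the support function of $\partial^CH_*(w^*(t))$ are measurable in $t$, being limits and upper limits of countable families of difference quotients. The graph of $N_U^C$ is Borel. Indeed, it is the intersection over $j$ of the graphs of $\operatorname{co}N^L_U+j^{-1}B$, which are $\sigma$-compact by Proposition 3.1(e) and Carathéodory's theorem.

So, after discarding a null set of $t$, the triples $(t,\chi,\nu)$ satisfying (4.1) and (4.2) form an $\mathcal L\times\mathcal B$-measurable set. Proposition 3.1(b) supplies the required functions. $\square$
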